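# Log-Concave Sampling under a Pointwise Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drawing samples from a density proportional to $e^{-V}$ on $\mathbb R^d$ is a basic task in machine learning and statistics. It was recently shown that $d^{o(1)}$ evaluations of $V$ and its gradient suffice when the Hessian lies between two fixed multiples of the identity. In this paper we replace these global bounds by the requirement that the Hessian have condition number at most $\mu$ at each point, while its scale may vary freely. The guarantees previously available for this class grow as a power of $d$. We prove that such potentials are rigid in high dimension: the Laplacian is constant up to a factor of two, outside a set of exponentially small probability. We then give a black-box reduction to the globally well-conditioned case. Together with the recent upper bounds, it yields a sampler with $\mu^{O(1)}d^{\eta}$ queries for every fixed $\eta>0$. The initial scale and the size of the third derivative enter only through logarithms.

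## 1 Introduction

Bayesian inference, private learning and randomized numerical integration all require samples from high-dimensional distributions. The target is usually known through its potential $V$, and evaluating $V$ dominates the cost. It is therefore important to know which properties of $V$ allow the number of evaluations to be nearly independent of the dimension.

Most of the theory concerns potentials with $\alpha I\preceq\nabla^2V\preceq\beta I$. For a long time the best bounds for this class were powers of $d$. OpenAI (2026) obtained a subpolynomial bound, and Zhou and Suzuki (2026) give one at high accuracy. The hypothesis of these results combines two restrictions: the curvature must be comparable in different *directions*, and also at different *points*. The second restriction already fails for $(1+|x|^2)^{p/2}$ when $p\ne2$. The results leave open whether it is needed.

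We show that it is not needed, up to logarithmic factors. Our first theorem states that comparability across directions forces comparability across all but an exponentially unlikely set of points. This alone does not give an algorithm, because a sampler may query the exceptional points. We therefore construct a globally smooth surrogate for $V$ that is very accurate outside a set of tiny volume and can be evaluated with few queries. Our second theorem uses the surrogate to transfer any subpolynomial bound for well-conditioned potentials to the larger class.

### Notation

| Symbol | Description |
|---|---|
| $\pi$, $F$, $\Delta V$ | the law proportional to $e^{-V}$, the gradient $\nabla V$, and the trace of $\nabla^2V$ |
| $B(x,r)$ | the open Euclidean ball |
| $\operatorname{vr}E$ | the radius of a ball with the same volume as $E$; it is countably subadditive |
| TV, KL, $W_2$ | total variation, relative entropy, and Wasserstein distance |
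| $C$, $C_k$ | constants that are absolute or depend only on $k$; they may change between occurrences |
| $\mu^{O(1)}$, $\mu^{-O(1)}$ | positive quantities at most $\mu^C$ and at least $\mu^{-C}$, respectively; we take $\mu\ge2$ |

### Paper Outline

Section 2 reviews earlier work. Section 3 states the problem, the algorithm and the guarantees. Section 4 treats a statistical example, and Section 5 discusses limitations. The proofs are in Appendices A and B.

## 2 Background

### 2.1 Well-Conditioned Potentials

A query at $x$ returns $V(x)$ and $\nabla V(x)$ exactly, and computation between queries is free. Consider the $C^2$ potentials with minimizer $0$ and $I\preceq\nabla^2V\preceq2I$. Let $Q(d,\varepsilon)$ be the least integer $Q\ge2$ such that some randomized algorithm samples from all of them, to TV error $\varepsilon$, with at most $Q$ queries.

Altschuler and Chewi (2024) and Fan et al. (2023) achieve order $\sqrt d$ up to logarithms, and Chen et al. (2026) give further improvements. OpenAI (2026) proves $Q(d,1/10)\le C_\eta d^\eta$ for every $\eta>0$. Zhou and Suzuki (2026) give a $d^{o(1)}$ bound with polylogarithmic dependence on $1/\varepsilon$, and the lower bound $e^{\Omega(\log^{1/3}d)}$. We use only the following weaker form of their upper bound, and only in Corollary 1:

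$$Q(d,\varepsilon)\le C_\eta\,(d/\varepsilon)^\eta\qquad\text{for every }\eta>0.\tag{1}$$

### 2.2 Beyond Global Curvature Bounds

Any log-concave density can be sampled with $\mathrm{poly}(d,R/r,\log(1/\varepsilon))$ queries, given a ball of radius $r$ inside $\{V\le\min V+d\}$ and a bound $R^2$ on the second moment about its center (Lovász and Vempala, 2006; Kook and Vempala, 2025).

Better powers of $d$ come from the *proximal sampler* (Lee et al., 2021). From a point $X$, it draws $y\sim N(X,hI)$ and then draws the next point from

$$\nu_y(dx)\propto\exp\big(-V(x)-|x-y|^2/(2h)\big)\,dx.$$

The law $\pi$ is invariant. For convex $V$, the law $\rho_n$ of the $n$th iterate satisfies (Chen et al., 2022, Theorem 2)

$$\mathrm{KL}(\rho_n\|\pi)\le W_2^2(\rho_0,\pi)/(nh).\tag{2}$$

Implementations for Lipschitz or Hölder-smooth potentials (Fan et al., 2023) need a step that is polynomially small in $d$. Replacing $V$ by its Moreau envelope, as in Durmus et al. (2018), has a similar drawback: a small uniform error requires polynomially large curvature. To our knowledge, no subpolynomial bound was known for the class studied here, even for $\mu=2$.

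## 3 Problem Formulation and the Sampling Algorithm

Let $V$ be convex and $C^2$, with $e^{-V}$ integrable. As in Section 2.1 a minimizer is known, so we take $V(0)=\min V=0$. Put

$$\mathcal K=\{V\le d\},\qquad R_\star=\max_{x\in\mathcal K}|x|.$$

The algorithm receives an upper bound $\bar R\ge R_\star$. It also receives a number $M\ge2$ such that $\nabla^2V$ is $(M/R_\star^3)$-Lipschitz on $\{V\le d^2\}$. Every $C^3$ potential admits such an $M$. Both bounds may be very loose.

### 3.1 Algorithm Description

The surrogate is built by taking a Moreau envelope, then an envelope of what remains, and so on. For $L\ge1$ let $h_j=1/(2\cdot3^jL)$ and $U_0=0$, and define

$$U_{j+1}(x)=U_j(x)+\min_z\Big\{V(z)-U_j(z)+\frac{|z-x|^2}{2h_j}\Big\}.\tag{3}$$

Each round triples the bound on the Hessian. Outside a tiny set, it divides the bound on the error by $\sqrt L$.

Let $\chi(z)=\chi_0(|z|/\sqrt d)$, where $\chi_0$ is a fixed smooth cutoff equal to $1$ on $[0,10]$ and to $0$ on $[20,\infty)$. The parameters $L$, $h$ and $N$ are specified in Appendix B.

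> **Algorithm 1.**
>
> **Initialize:** rescale and find a ball $\mathcal B\subseteq\mathcal K$ by Lemma 2. Draw $X$ uniformly from $\mathcal B$.
>
> **Repeat** $N$ times:
> 1. **Add noise:** draw $y\sim N(X,hI)$.
> 2. **Localize:** let $\Psi_y(z)=|z|^2/2+\chi(z)\big(U_k(y+\sqrt h\,z)-U_k(y)\big)$.
> 3. **Sample:** draw $z$ approximately from $e^{-\Psi_y}$, using a well-conditioned sampler through Lemma 8.
> 4. **Update:** set $X=y+\sqrt h\,z$.
>
> **Output** $X$.

### 3.2 Curvature Condition

**Definition 1.** The potential $V$ has *pointwise condition number* $\mu$ if $\lambda_{\max}(\nabla^2V(x))\le\mu\,\lambda_{\min}(\nabla^2V(x))$ for every $x$.

**Remark 1.** This is the Stable Restricted Hessian condition of Bahmani et al. (2013) without the restriction to sparse vectors. We use their observation that the ratio survives averaging along a segment. In analysis, such functions appear as potentials of quasiconformal maps (Kovalev and Maldonado, 2005).

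**Example 1.** Start from $|x|^2/2$. Inside a ball $B(z,\rho)$, replace the gradient by $z+a(|x-z|)(x-z)$. Here $a>0$ is smooth, equals $1$ near $\rho$, is constant near $0$, and satisfies $|ra'(r)|\le a(r)/2$. The Hessian has eigenvalues $a$ and $a+ra'$, so $\mu=2$. However, $a(0)$ can be any positive number, and the construction can be repeated in disjoint balls. Thus the condition gives no bound on the global condition number over any open set.

### 3.3 Main Theorems

**Theorem 1.** *Suppose that $V$ has pointwise condition number $\mu$. There is $\lambda>0$ such that, outside a set of $\pi$-probability at most $10\exp(-d/\mu^C)$,*

$$\frac\lambda2\le\frac{\Delta V(x)}d\le2\lambda,\qquad\text{and hence}\qquad\frac{\lambda}{2\mu}I\preceq\nabla^2V(x)\preceq2\mu\lambda I.$$

**Remark 2.** The ratio of order $\mu^2$ between the matrix bounds is optimal. Take $V=\phi(x_1)+\sum_{i\ge2}x_i^2/2$, where $\phi''$ increases from $1/\mu$ on $(-\infty,-1]$ to $\mu$ on $[1,\infty)$. Both extreme eigenvalues occur with positive probabilities that do not depend on $d$.

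**Theorem 2.** *Suppose that $V$ has pointwise condition number $\mu$. Let $k\ge3$ be an integer, let $\varepsilon\le1/2$, and assume $d\ge C_k\mu^C\log(1/\varepsilon)$. Write $Q=Q(d,(\varepsilon/d)^5)$. Then Algorithm 1 samples from $\pi$ to TV error $\varepsilon$ using at most*

$$C_k\,\mu^C\,(d/\varepsilon)^{6/k}\,\big[Q\log(QMd/\varepsilon)\big]^{k+3}+C\mu\log(2\bar R/R_\star)$$

*queries.*

**Corollary 1.** *For every $\eta>0$, every $d$ and every $\varepsilon\le1/2$, potentials with pointwise condition number $\mu$ can be sampled to TV error $\varepsilon$ with*

$$C_\eta\,\mu^C\,(d/\varepsilon)^\eta\,(\log 2M)^{C_\eta}+C\mu\log(2\bar R/R_\star)$$

*queries. The exponent of $\mu$ does not depend on $\eta$.*

**Remark 3.** The number $M$ plays no role in Theorem 1, in the mixing time, or in the accuracy of the surrogate. It appears because $U_k$ can be evaluated only approximately, whereas an arbitrary sampler may depend on exact answers.

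## 4 Example: Posteriors with Exponential-Power Noise

Suppose that blocks of measurements $b_i=B_ix+\text{noise}$ are observed, with radially symmetric noise whose tails differ between blocks. A flat prior and smoothed exponential-power likelihoods give

$$V(x)=\sum_i\big(\tau_i^2+|B_ix-b_i|^2\big)^{p_i/2},\qquad p_i>1,\ \tau_i>0.$$

The Hessian of $u\mapsto(\tau^2+|u|^2)^{p/2}$ is a positive multiple of $I+(p-2)uu^{\mathsf T}/(\tau^2+|u|^2)$. Definition 1 is preserved by sums. Hence, if each $B_i$ has full column rank, we may take

$$\mu=\max_i\ \operatorname{cond}(B_i^{\mathsf T}B_i)\,\max\{2,\ p_i-1,\ 1/(p_i-1)\}.$$

This value does not depend on the data, the number of blocks, their relative scales, or the $\tau_i$. If some $p_i<2$, the smoothness constant grows as a power of $1/\tau_i$. The bound of Corollary 1 grows only as a power of $\log(1/\tau_i)$.

## 5 Discussion and Conclusion

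We have shown that the dimension exponent of sampling remains zero when only the ratio of the Hessian eigenvalues at each point is controlled. Theorems 1 and 2 do not depend on the recent preprints, while Corollary 1 rests on (1). We have not optimized the exponent of $\mu$, and our dependence on $1/\varepsilon$ is subpolynomial rather than polylogarithmic. We do not know whether a black-box reduction can avoid the factor involving $\log M$.

## Appendix A. Curvature Analysis

Propositions 1 and 2 describe the geometry of the gradient map. They lead to the volume estimate of Lemma 1 and the normalization of Lemma 2. Lemmas 3 and 4 then bound the curvature from above and below, and Lemma 5 gives concentration. Throughout, $c=\mu^{-1/2}$.

**Proposition 1.** *For all $x,y$ we have $\langle F(y)-F(x),y-x\rangle\ge c\,|F(y)-F(x)|\,|y-x|$.*

*Proof.* Let $v=y-x$ and let $H$ be the average Hessian on the segment, so that $F(y)-F(x)=Hv$. Since $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave, $\lambda_{\max}(H)\le\mu\lambda_{\min}(H)$. The case $H=0$ is trivial. Otherwise, multiply the inequalities $|Hv|^2\le\lambda_{\max}(H)\langle Hv,v\rangle$ and $|v|^2\le\langle Hv,v\rangle/\lambda_{\min}(H)$. ∎

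Maps with this property were studied by Kovalev (2007). We need a consequence with constants polynomial in $\mu$.

**Proposition 2.** *Let three pairs $(a_i,b_i)$, $i=0,1,2$, satisfy $\langle a_i-a_j,b_i-b_j\rangle\ge c|a_i-a_j||b_i-b_j|$. If $a_0\ne a_1$ and $|a_2-(a_0+a_1)/2|\le c|a_1-a_0|/8$, then $|b_2-b_0|\le2|b_1-b_0|/c$.*

*Proof.* Put $u=(a_1-a_0)/2$, $w=a_2-(a_0+a_1)/2$ and $\Sigma=|b_2-b_0|+|b_2-b_1|$. Then $|w|\le c|u|/4$. Adding the hypotheses for $(2,0)$ and $(2,1)$ gives

$$\tfrac34c|u|\Sigma\le\langle u,b_1-b_0\rangle+\langle w,2b_2-b_0-b_1\rangle\le|u||b_1-b_0|+\tfrac14c|u|\Sigma.$$

Hence $\Sigma\le2|b_1-b_0|/c$. ∎

For $G,\beta>0$ define the open set

$$E(G,\beta)=\big\{x:\ |F(x)|<G,\ \ |F(y)-F(x)|>\beta|y-x|\text{ for some }y\in B(x,G/\beta)\big\}.$$

The next estimate is a covering argument of the kind used for quasiconformal maps (Gehring, 1973).

**Lemma 1.** $\operatorname{vr}E(G,\beta)\le160\mu G/\beta$.

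*Proof.* First let $V$ be strongly convex, so that $F$ is a bijection. For $x\in E(G,\beta)$ choose a witness $y$, and write $r=|y-x|$ and $g=|F(y)-F(x)|$. By moving $y$ toward $x$ if necessary, we may assume $\beta r<g\le G$.

Let $B'_x$ be the ball of radius $cg/8$ about $(F(x)+F(y))/2$. It lies in $B(0,2G)$. Proposition 2, with gradients in the role of the $a_i$, shows that $B'_x\subseteq F(B_x)$, where $B_x$ is the closed ball of radius $2r/c$ about $x$.

By the Vitali lemma, there is a disjoint subfamily of the $B_x$ whose fivefold enlargements cover $E(G,\beta)$. The corresponding $B'_x$ are disjoint. Each enlarged radius $10r/c$ is at most $80\mu/\beta$ times the radius of $B'_x$. This proves the bound.

In general, apply the bound to $V+t|x|^2/2$, which also satisfies Definition 1. Each point of $E(G,\beta)$ belongs to the corresponding set for all small $t$, so Fatou's lemma finishes the proof. ∎

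**Lemma 2.** *With $C\mu\log(2\bar R/R_\star)$ queries one can find $R\in[R_\star,100\mu R_\star]$ and a ball $\mathcal B\subseteq\mathcal K$ of radius $R/(1600\mu^2)$.*

*Proof.* Let $z\in\mathcal K\setminus\{0\}$. Convexity gives $\langle F(z/2),z/2\rangle\le d$. Since $F(0)=0$, Proposition 1 yields

$$|F(z/2)|\le2d/(c|z|).\tag{4}$$

Proposition 2 with $a_0=0$ and $a_1=z/2$ gives $|F|\le4\mu d/|z|$ on $B(z/4,c|z|/16)$. As $V(z/4)\le d/4$, it follows that $B(z/4,|z|/(16\mu))\subseteq\mathcal K$. It therefore suffices to find $R\ge R_\star$ and a point of $\mathcal K$ with norm $\rho=R/(100\mu)$.

Start with $R=\bar R$ and run the perceptron iteration from $w_0=0$. Query $x_t=\rho w_t/|w_t|$, or any point of norm $\rho$ if $w_t=0$. Stop if $x_t\in\mathcal K$, and otherwise put $w_{t+1}=w_t-F(x_t)/|F(x_t)|$. A failed query has $\langle F(x_t),x_t\rangle>d$. Hence $|w_t|^2\le t$ and $|F(x_t)|>d/\rho$.

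Suppose that $R_\star\ge R/2$, and let $y$ be half of a farthest point of $\mathcal K$. Then $|x_t|\le c|y|/25$, and (4) gives $|F(y)|\le c|F(x_t)|/25$. Proposition 1 for $x_t$ and $y$ implies

$$-\langle F(x_t),y\rangle\ge\big((24/25)^2-3/25\big)c\,|F(x_t)||y|\ge\tfrac c2|F(x_t)||y|.$$

Thus $|w_t|\ge ct/2$, so there are at most $4\mu$ failures. If more occur, then $R_\star<R/2$, and we halve $R$ and restart. ∎

From now on we rescale so that $R=\sqrt d$, which does not change $\mu$. Convexity gives

$$V(x)\ge\sqrt d\,|x|-d.\tag{5}$$

Integrating (5) gives $\int e^{-V/2}\le\operatorname{vol}B(0,4\sqrt d)$. We also have $\int e^{-V}\ge e^{-d}\operatorname{vol}\mathcal B$. Let $\rho_0$ be the uniform law on $\mathcal B$, and put $\Gamma=(20000\mu^2)^d\le e^{6\mu d}$. The two integral bounds imply

$$\pi(E)\le\big(5000\mu^2\operatorname{vr}E/\sqrt d\big)^d,\qquad\mathbb E_\pi e^{V/2}\le\Gamma,\qquad\rho_0\le\Gamma\pi.\tag{6}$$

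Define

$$T=26\mu d,\quad v_0=\frac{\sqrt d}{10^8e\mu^4},\quad G=\frac{5120\mu T}{v_0},\quad\beta_0=\frac{160\mu G}{v_0},\quad r_0=\frac G{\beta_0}.$$

Then $G=\mu^{O(1)}\sqrt d$, $\beta_0=\mu^{O(1)}$ and $r_0=\mu^{-O(1)}\sqrt d$. The set of *regular points* is

$$\mathcal G=\{V\le T,\ |F|<G\}\setminus E(G,\beta_0).$$

At $x\in\mathcal G$ we have $\nabla^2V(x)\preceq\beta_0I$, and $|F|<2G$ on $B(x,r_0)$. Considering distances below and above $r_0$ separately shows that $F$ is $2\beta_0$-Lipschitz on $\mathcal G$.

**Lemma 3.** $\pi(\mathcal G^c)\le3e^{-d}/\Gamma$.

*Proof.* By (6), the set $\{V>T\}$ has probability at most $e^{-d}/\Gamma$, and so does every set with $\operatorname{vr}\le v_0$. Lemma 1 gives $\operatorname{vr}E(G,\beta_0)\le v_0$.

It remains to treat $\{V\le T,\ |F|\ge G\}$. Suppose that $V(x)\le T$ and $g\le|F(x)|<2g$. Put $n=F(x)/|F(x)|$ and $y=x-(4T/g)n$. Convexity and $V(y)\ge0$ give $\langle F(y),n\rangle\le g/4$, so $|F(y)-F(x)|\ge3g/4$. Hence $x\in E(2g,g^2/(8T))$, a set with $\operatorname{vr}\le2560\mu T/g$. Summing over $g=2^jG$, $j\ge0$, gives $v_0$. ∎

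**Lemma 4.** *Let $g_0=\sqrt d/(216\mu)$. There is $a=\mu^{-O(1)}\le1$ such that, with $\pi$-probability at least $1-6e^{-ad}$,*

$$x\in\mathcal G,\qquad|F(x)|\ge g_0,\qquad\tfrac9{11}|F(x)|^2\le\Delta V(x)\le\tfrac{11}9|F(x)|^2.$$

*Proof.* If a $C^1$ map $S$ is injective on $\mathcal G$, a change of variables gives

$$\mathbb E_\pi\big[\mathbf 1_{\mathcal G}\,|\det\nabla S|\,e^{V-V\circ S}\big]\le1.\tag{7}$$

For $x\in\mathcal G$ and $|u|<r_0$ we also have $V(x+u)\le V(x)+\langle F(x),u\rangle+\beta_0|u|^2/2$.

By (5), $|x|\le b\sqrt d$ on $\mathcal G$, where $b=27\mu$. First take $S(x)=(1+s)x$, with $s=\mu^{-O(1)}\le1$ so small that $sb\sqrt d<r_0$ and $\beta_0sb^2\le1/4$. On $\mathcal G\cap\{|F|<g_0\}$, the logarithm of the integrand in (7) is at least $sd/2-sd/8-sd/8$. This set therefore has probability at most $e^{-sd/4}$.

Next take $S(x)=x\pm tF(x)$ with $t=1/(100\beta_0)$. Both maps are injective on $\mathcal G$, because $F$ is $2\beta_0$-Lipschitz there. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the logarithm of the integrand is at least

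$$\pm t\big(\Delta V-|F|^2\big)-\tfrac t{100}\big(\Delta V+|F|^2\big).$$

Hence the points of $\mathcal G$ with $|F|\ge g_0$ and $\big|\Delta V-|F|^2\big|>(\Delta V+|F|^2)/10$ have probability at most $2\exp(-0.09\,tg_0^2)$. Adding the bound of Lemma 3 completes the proof. ∎

By Definition 1, $\lambda_{\min}(\nabla^2V)\ge\Delta V/(\mu d)$. So for some $\alpha=\mu^{-O(1)}$, the set $\mathcal N=\{\lambda_{\min}(\nabla^2V)<\alpha\}$ has probability at most $6e^{-ad}$. We now adapt the transport proof of Talagrand's inequality (Cordero-Erausquin, 2002) to allow for this set.

**Lemma 5.** *There is $\Lambda=\mu^{O(1)}$ such that every law $\rho\le\Gamma\pi$ satisfies*

$$W_2^2(\rho,\pi)\le\Lambda\big(\mathrm{KL}(\rho\|\pi)+de^{-d/\Lambda}\big).$$

*Proof.* Let $\Phi$ be the Brenier map from $\pi$ to $\rho$. Put $X\sim\pi$, $v=\Phi(X)-X$ and $X_s=X+sv$. By the change of variables theorem of McCann (1997), the law of $X_s$ has a density $f_s$ relative to $\pi$, and almost surely

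$$\psi(s):=\log f_s(X_s)=V(X_s)-V(X)-\log\det\big((1-s)I+s\nabla\Phi(X)\big).$$

The right side is convex in $s$ and vanishes at $0$. Since $\psi(1)\le\log\Gamma$, we get $f_s\le\Gamma^s$.

We have $\mathbb E\psi(1)=\mathrm{KL}(\rho\|\pi)$ and $\mathbb E\psi(s)\ge0$. Convexity of $-\log\det$ therefore gives

$$\mathrm{KL}(\rho\|\pi)\ge\mathbb E\Big[\psi(1)-\frac{\psi(s)}s\Big]\ge\mathbb E\Big[V(X_1)-V(X)-\frac{V(X_s)-V(X)}s\Big].$$

Let $s\downarrow0$ and use monotone convergence. With $s_0=a/(12\mu)$, this yields

$$\mathrm{KL}(\rho\|\pi)\ge\int_0^1(1-s)\,\mathbb E\big[v^{\mathsf T}\nabla^2V(X_s)v\big]ds\ge\frac\alpha2\int_0^{s_0}\mathbb E\big[|v|^2\mathbf 1\{X_s\notin\mathcal N\}\big]ds.$$

For $s\le s_0$ we have $\Pr(X_s\in\mathcal N)\le\Gamma^{s_0}\pi(\mathcal N)\le6e^{-ad/2}$. By (6), $e^{V/2}$ has mean at most $\Gamma^2$ under both $\pi$ and $\rho$, so (5) gives $\mathbb E|v|^4\le C\mu^4d^2$. By Cauchy–Schwarz, the last expectation in the display is at least $W_2^2(\rho,\pi)-C\mu^2de^{-ad/4}$. ∎

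***Proof of Theorem 1.*** The claim is trivial for $d\le\mu^C$, so assume that $d$ is larger. Let $m$ be a median of $|F|$ under $\pi$. Lemma 4 gives $m\ge g_0$. We use the argument of Marton (1986).

The sets $A=\mathcal G\cap\{|F|\le m\}$ and $A'=\mathcal G\cap\{|F|\ge1.1m\}$ are at distance at least $g_0/(20\beta_0)$, and $\pi(A)\ge1/3$. If $\pi(A')\ge1/\Gamma$, apply Lemma 5 to $\pi$ conditioned on each set. The triangle inequality for $W_2$ gives

$$\Big(\frac{g_0}{20\beta_0}\Big)^2\le2\Lambda\Big(\log3+\log\frac1{\pi(A')}+2de^{-d/\Lambda}\Big).$$

The left side is $\mu^{-O(1)}d$, so $\pi(A')\le\exp(-d/\mu^C)$. This also holds if $\pi(A')<1/\Gamma$. The set $\mathcal G\cap\{|F|\le0.9m\}$ is treated in the same way. Outside these two sets and the exceptional set of Lemma 4, we have $m^2/2\le\Delta V\le2m^2$. Take $\lambda=m^2/d$. ∎

## Appendix B. Iteration Analysis

Proposition 3 records the global properties of the surrogate. Lemmas 6 and 7 bound its error and its cost, and Lemma 8 removes the need for exact evaluation. Lemma 9 combines these into a guarantee for one iteration.

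Write $D_j=V-U_j$ and $A_j(x)=x+h_j\nabla D_j(x)$. Let $p_j(x)$ be the minimizer in (3).

**Proposition 3.** *Each $U_j$ is $C^2$, with $\|\nabla^2U_j\|\le3^jL$. The map $p_j=A_j^{-1}$ is $2$-Lipschitz, and*

$$\nabla D_{j+1}=\nabla D_j-\nabla D_j\circ p_j,\qquad0\le D_{j+1}\le h_j|\nabla D_j|^2,\tag{8}$$

$$|\nabla D_j|\le3^j|F|,\qquad|p_j(x)-x|\le2h_j|\nabla D_j(x)|\le|F(x)|/L.\tag{9}$$

*Proof.* We use induction on $j$. The Hessian bound for $U_j$ gives $\nabla A_j\succeq I/2$. Thus the objective in (3) is $1/(2h_j)$-strongly convex, and $p_j$ is the $C^1$ inverse of $A_j$, with $0\preceq\nabla p_j\preceq2I$.

The minimum in (3) has gradient $(x-p_j(x))/h_j=\nabla D_j(p_j(x))$. Its Hessian $(I-\nabla p_j)/h_j$ has norm at most $2\cdot3^jL$. This gives the Hessian bound for $U_{j+1}$ and the identity in (8).

The quantity $D_{j+1}(x)$ is the suboptimality of $z=x$ in (3), so strong convexity gives the rest of (8). Finally, $|p_j(x)-x|=|p_j(x)-p_j(A_j(x))|\le2h_j|\nabla D_j(x)|$. This implies $|\nabla D_{j+1}|\le3|\nabla D_j|$, and hence (9). ∎

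In what follows, $x_0\in\mathcal G$ and $L\ge C_k\mu^C$ with sufficiently large constants. In particular, $L^{1/4}>2^k$ and $24kG/L\le r_0$. Put $\Omega_j=B(x_0,r_0-2jG/L)$. Then $|F|<2G$ on $\Omega_0$, and (9) gives $p_j(\Omega_{j+1})\subseteq\Omega_j$.

**Lemma 6.** *On $B(x_0,r_0/2)$ we have $D_k\le2G^2L^{-(k+1)/2}$, outside a set with $\operatorname{vr}\le320\cdot3^k\mu GL^{-3/4}$.*

*Proof.* Let $\beta=L^{3/4}$. Call $x$ *$j$-calm* if

$$|\nabla D_j(y)-\nabla D_j(x)|\le3^j\beta|y-x|\qquad\text{whenever }|y-x|<2^{1-j}G/\beta.$$

If $x$ and $p_j(x)$ are $j$-calm, then $x$ is $(j+1)$-calm, by (8) and the Lipschitz bound on $p_j$. Let $E_j$ consist of the points of $\Omega_j$ that fail to be $i$-calm for some $i\le j$. Then

$$E_0\subseteq E(2G,\beta),\qquad E_{j+1}\subseteq E_j\cup A_j(E_j).$$

By Definition 1,

$$(\det\nabla A_j)^{1/d}\le\tfrac32+h_j\lambda_{\max}(\nabla^2V)\le\tfrac32+h_j\mu(\det\nabla^2V)^{1/d}.$$

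The gradient of a convex function is injective on the set where its Hessian is nonsingular. Hence $\int_{\Omega_0}\det\nabla^2V\le\operatorname{vol}B(0,2G)$. Minkowski's inequality in $L^d(E_j)$ now gives

$$\operatorname{vr}A_j(E_j)\le\tfrac32\operatorname{vr}E_j+\mu G/L.$$

Starting from Lemma 1, induction yields $\operatorname{vr}E_j\le320\cdot3^j\mu G/\beta$.

Let $x\in\Omega_k\setminus E_k$ and $j<k$. By (9), $p_j(x)$ lies within the radius in the definition of calmness. Therefore

$$|\nabla D_{j+1}(x)|\le3^j\beta\cdot2h_j|\nabla D_j(x)|=L^{-1/4}|\nabla D_j(x)|.$$

Thus $|\nabla D_{k-1}(x)|\le2GL^{-(k-1)/4}$, and (8) gives the claim. ∎

**Lemma 7.** *On $B(x_0,r_0/2)$, the value and gradient of $U_k$ can be computed to accuracy $\delta\le1/2$ with $C_k\mu\ell^{k+1}$ queries, where $\ell=\log(dL/\delta)$. On the same ball, $\nabla^2U_k$ is $C_k\mu^3M$-Lipschitz.*

*Proof.* We first compute the minimizer $\operatorname{prox}_j(x)$ of $V(z)+|z-x|^2/(2h_j)$. This function satisfies Definition 1, so Proposition 1 applies to it. Following Goffin (1977), if $z$ is known to be within distance $r$ of the minimizer, take a normalized gradient step of length $cr$. When the true distance is $t\le r$, the new squared distance is at most

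$$t^2-2c^2rt+c^2r^2\le(1-1/\mu)r^2.$$

Start from $z=x$ and $r=h_j|F(x)|$. Each constant-factor reduction of $r$ costs $C\mu$ queries.

Next, $p_j(x)$ is the fixed point of $z\mapsto\operatorname{prox}_j(x+h_j\nabla U_j(z))$, which is a $\frac12$-contraction. Iterate it from $z=x$, with inner accuracy $\delta'$. After logarithmically many steps, the error in $p_j(x)$ is $O(\delta')$. The resulting errors in $U_{j+1}(x)$ and $\nabla U_{j+1}(x)$ are at most $(3^kLG)^C\delta'$. Thus accuracy $\delta/(3^kLG)^{Ck}$ suffices at the innermost level.

By (9), the iterates and the arguments of $\operatorname{prox}_j$ stay within $6G/L$ of $x$, so all recursive calls have arguments in $\Omega_0$. The query counts satisfy $n_0=0$ and $n_{j+1}\le C_k\ell(n_j+\mu\ell)$. This proves the first claim. All iteration counts can be fixed in advance.

For the second claim, $V\le T+2Gr_0\le d^2$ on $\Omega_0$, because $d\ge\mu^C$. Since $R_\star\ge\sqrt d/(100\mu)$, the Hessian of $V$ is $C\mu^3M$-Lipschitz there. Moreover,

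$$\nabla^2D_{j+1}=\nabla^2D_j-h_j^{-1}\big[I-(I+h_j\nabla^2D_j\circ p_j)^{-1}\big].$$

The inverse has norm at most $2$, and $p_j$ is $2$-Lipschitz. Passing from $D_j$ on $\Omega_j$ to $D_{j+1}$ on $\Omega_{j+1}$ therefore multiplies the Lipschitz constant by at most $9$. ∎

**Lemma 8.** *Suppose that $0.9I\preceq\nabla^2\Psi\preceq1.1I$, that $|\nabla\Psi(0)|\le\sqrt d$, and that $\nabla^2\Psi$ is $M'$-Lipschitz with $M'\ge2$. Let $\varepsilon'\le1/10$ and $q=Q(d,\varepsilon')+1$. Then $e^{-\Psi}$ can be sampled to TV error $C\varepsilon'$ with $C(q+\log(d/\varepsilon'))$ calls to a deterministic oracle of accuracy $\delta$, where $\log(1/\delta)\le Cq\log(qdM'/\varepsilon')$.*

*Proof.* Gradient descent finds $z_0$ with $|\nabla\Psi(z_0)|\le\varepsilon'$. Let $\mathcal A$ be the following exact-oracle algorithm with $q$ queries: query $z_0$, subtract the tangent plane there, rescale, and run the sampler that defines $Q(d,\varepsilon')$.

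Suppose that a $C^2$ function $\widetilde\Psi$ is uniformly within $\varepsilon'$ of $\Psi$, together with its first two derivatives. Then the output of $\mathcal A$ on $\widetilde\Psi$ is within $C\varepsilon'$ of the target. Indeed, a linear tilt of slope $b$ changes a $0.8$-strongly log-concave law by at most $|b|^2/1.6$ in relative entropy. We construct a random $\widetilde\Psi$ of this kind on which $\mathcal A$ can be simulated.

*The random potential.* Set

$$\theta=\big(\varepsilon'/(qdM')\big)^{Cq},\qquad s=\theta^6,\qquad\delta=\theta^{18}.$$

Let $\mathcal L_z$ be the law of the second-order Taylor polynomial of $\Psi$ at $z$ plus

$$s^2\big(\theta^3\xi_0+\theta^4\langle\xi_1,v\rangle+\tfrac12\theta^5v^{\mathsf T}\Xi v\big),\qquad v=(\,\cdot-z)/s.$$

Here $\xi_0$ and $\xi_1$ are standard Gaussian. The symmetric matrix $\Xi$ has centered Gaussian entries, of variance $1$ off the diagonal and $2$ on it. All these variables are independent, up to symmetry.

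Tile $\mathbb R^d$ by a uniformly shifted grid of cubes of side $s$. The *core* of a cube consists of its points at distance more than $\theta s$ from the boundary. Independently for each cube, with center $z_c$, draw $P\sim\mathcal L_{z_c}$ conditioned on all Gaussian entries having magnitude at most $\theta^{-1/2}$. On that cube put

$$\widetilde\Psi=\Psi+\varphi\,(P-\Psi),$$

where $\varphi$ is a smooth product cutoff equal to $1$ on the core and to $0$ near the boundary. Its derivatives of order $i\le2$ are at most $\mathrm{poly}(d)(\theta s)^{-i}$. Hence $\widetilde\Psi-\Psi$ and its first two derivatives are bounded by $\mathrm{poly}(d,M')\theta^{1/2}\le\varepsilon'$.

For any $z$ in the cube, the law of $P$ is within $\mathrm{poly}(d,M')\theta^{1/2}$ of $\mathcal L_z$ in TV. To see this, expand $P/s^2$ around $z$ in the variable $v$, and compare the quadratic, linear and constant coefficients in that order. Their conditional means move by at most $\mathrm{poly}(d,M')$ times $\theta^6$, $\theta^{9/2}$ and $\theta^{7/2}$. Their standard deviations are at least $\theta^5$, $\theta^4$ and $\theta^3$. The conditioning costs at most $Cd^2\theta$.

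*The queries stay in the cores.* Consider an auxiliary process. When a query $z$ enters a new cube, draw $P\sim\mathcal L_z$ and answer all queries in that cube with $P$. Fix the randomness of $\mathcal A$ and the Gaussian variables, indexed by query number. Every query is then determined by which earlier queries share a cube. There are thus at most $q^{q+1}$ possible query points, and they do not depend on the grid. Each misses the cores with probability at most $2d\theta$.

So with probability at least $1-\varepsilon'$, all queries of the auxiliary process lie in cores, where $\widetilde\Psi=P$. By the preceding TV estimate, the process can be coupled to the run of $\mathcal A$ on $\widetilde\Psi$ with failure probability at most $2\varepsilon'$.

*Simulation.* The first answer in a cube is $\big(\Psi(z)+s^2\theta^3\xi_0,\ \nabla\Psi(z)+s\theta^4\xi_1\big)$. Using the inexact oracle changes its law by $O(\theta)$.

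Each later answer in that cube needs one product with $H=\nabla^2\Psi(z)+\theta^5\Xi$. By orthogonalization, it suffices to produce $Hn$ for a unit vector $n$ orthogonal to the earlier directions. Let $\Pi$ project onto the orthogonal complement of those directions. Symmetry determines $(I-\Pi)Hn$ from the earlier products. Rotation invariance of $\Xi$, as used by Simchowitz et al. (2018), shows that conditionally on the past,

$$\Pi Hn\sim N\big(\Pi\nabla^2\Psi(z)n,\ \theta^{10}(\Pi+nn^{\mathsf T})\big).$$

A finite difference of gradients with step $s$ estimates the mean within $M's+2\delta/s$. This changes the law by $O(M'\theta)$. Summing over the $q$ queries completes the proof. ∎

Set $h=\gamma/(3^kL)$, where $\gamma>0$ is a small absolute constant.

**Lemma 9 (One Iteration).** *If $x_0\in\mathcal G$ and $|y-x_0|\le4\sqrt{hd}$, then Steps 2–4 of Algorithm 1, with accuracy $\varepsilon'$ in Lemma 8, sample from $\nu_y$ to TV error*

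$$2G^2L^{-(k+1)/2}+4e^{-d}+C\varepsilon'.$$

*Proof.* Let $u(z)=U_k(y+\sqrt h\,z)-U_k(y)$. By Proposition 3 and the lower bound on $L$,

$$\|\nabla^2u\|\le\gamma,\qquad|\nabla u(0)|\le\gamma\sqrt d,\qquad25\sqrt{hd}\le r_0/2.$$

The derivatives of $\chi$ of order $i\le3$ have operator norm at most $Cd^{-i/2}$. Hence $\|\nabla^2(\chi u)\|\le C\gamma\le1/10$. By Lemma 7, the function $\Psi_y$ satisfies the hypotheses of Lemma 8 with $M'=C_k\mu^3M$, and we can supply the required oracle.

Let $\widetilde\nu$ be the law with potential $|z|^2/2+u(z)$. Both this law and the law with potential $\Psi_y$ are $0.9$-strongly log-concave, with mode in $B(0,\sqrt d)$. By Gaussian concentration, each gives mass at least $1-e^{-d}$ to $B(0,10\sqrt d)$. Their potentials agree on that ball, so their TV distance is at most $2e^{-d}$.

The density of $\widetilde\nu$ is at most the peak density of $N(0,I/1.1)$. A set with $\operatorname{vr}\le\sqrt d/5$ therefore has $\widetilde\nu$-mass at most $(1.1e/25)^{d/2}\le e^{-d}$. In the variable $z$, the exceptional set of Lemma 6 satisfies

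$$\operatorname{vr}\le C_k\mu GL^{-1/4}\le\sqrt d/5.$$

Finally, in this variable $\nu_y$ is proportional to $e^{-D_k}\widetilde\nu$, and $D_k\ge0$. Thus

$$\mathrm{TV}(\nu_y,\widetilde\nu)\le\mathbb E_{\widetilde\nu}\big[1-e^{-D_k}\big]\le2G^2L^{-(k+1)/2}+2e^{-d}.$$

Adding the three errors proves the lemma. ∎

***Proof of Theorem 2.*** Choose

$$L=C_k\mu^C(d/\varepsilon)^{6/k},\qquad N=\lceil2\Lambda/h\rceil\,\big\lceil\log_2(48\mu d/\varepsilon^2)\big\rceil,\qquad\varepsilon'=(\varepsilon/d)^5.$$

The constants in $L$ are fixed first, and those in the lower bound on $d$ afterwards.

Consider the exact proximal sampler started from $\rho_0$. By (6) and invariance, every iterate satisfies $\rho_n\le\Gamma\pi$. By (2) and Lemma 5, a block of $\lceil2\Lambda/h\rceil$ steps takes relative entropy $K$ to at most $(K+de^{-d/\Lambda})/2$. Initially $K\le6\mu d$, so

$$\mathrm{KL}(\rho_N\|\pi)\le\varepsilon^2/8+de^{-d/\Lambda}\le\varepsilon^2/2.$$

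Pinsker's inequality gives $\mathrm{TV}(\rho_N,\pi)\le\varepsilon/2$.

By Lemma 3, each exact iterate lies in $\mathcal G$ except with probability $3e^{-d}$. The added noise exceeds $4\sqrt{hd}$ in norm with probability at most $e^{-d}$. Lemma 9 therefore couples Algorithm 1 to the exact chain with failure probability at most

$$N\big(2G^2L^{-(k+1)/2}+8e^{-d}+C\varepsilon'\big).$$

We have $N\le C_k\mu^CL\log(d/\varepsilon)$, with constants independent of $L$. Since $k\ge3$, the choice of $L$ makes the first term at most $\varepsilon/4$. The lower bound on $d$ gives $N\le(d/\varepsilon)^4$ and makes the other two terms sum to at most $\varepsilon/4$. The total error is at most $\varepsilon$.

By Lemmas 7 and 8, an iteration uses at most $C_k\mu[Q\log(QMd/\varepsilon)]^{k+2}$ queries. Multiplying by $N$ and adding the cost of Lemma 2 gives the stated bound. ∎

***Proof of Corollary 1.*** We may assume $\eta\le1$. Take $k=\lceil18/\eta\rceil$. If the lower bound on $d$ in Theorem 2 holds, apply (1) with exponent $\eta/(18(k+3))$. Then $Q^{k+3}\le C_\eta(d/\varepsilon)^{\eta/3}$ and $(d/\varepsilon)^{6/k}\le(d/\varepsilon)^{\eta/3}$. The logarithms of $Q$ and $d/\varepsilon$ contribute at most another factor $C_\eta(d/\varepsilon)^{\eta/3}$.

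Otherwise $d\le C_k\mu^C\log(1/\varepsilon)$. Apply the general sampler of Section 2.2 with the ball from Lemma 2. By (5) and (6), its ratio of radii is $\mu^{O(1)}$. It therefore uses at most $C_\eta\mu^C\log^C(2/\varepsilon)$ queries, which is within the claimed bound. ∎
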